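Claude

*Autonomous unpublished manuscript*

УДК 519.21

MSC 60G60, 60G10, 60F10, 90C15

# ON THE ALGEBRAICITY OF SPECTRAL ZEROS FOR HYPERMIXING AND STRONGLY MIXING LATTICE RANDOM FIELDS

**ABSTRACT.** Limit theorems for stochastic programs over random fields assume the first hypermixing hypothesis or strong mixing. We ask which spectral densities these hypotheses permit when they are imposed on sets of arbitrary size and shape. For a square integrable, strictly homogeneous field on $\mathbb Z^d$, either hypothesis forces the zero set of the spectral density to be algebraic, that is, to be the zero set of a trigonometric polynomial. No smoothness, mixing rate or Gaussianity is assumed. Every algebraic set occurs for some complex field. For a vector field, the range of the density agrees at every frequency with that of a finite moving average.

For Gaussian fields we obtain necessary and sufficient conditions for mixing in three classes. For continuous matrix densities of constant rank, the range must be spanned by polynomials, so a nonzero Chern class excludes mixing. For smooth scalar densities with finitely many zeros, the condition is a Łojasiewicz inequality. For continuous scalar densities whose zeros form a regular hypersurface of double zeros, it is a polynomial factorization. A criterion covering all densities is not obtained.

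**KEYWORDS:** homogeneous field, hypermixing, strong mixing, spectral density, algebraic set, stochastic programming problem.

## INTRODUCTION

The empirical means method replaces an expected cost by an average over observations. When the observations form a random field, the accuracy of the method is usually derived from a weak dependence assumption. Knopov and Kasitskaya [1] obtain consistency from strong mixing and large deviation bounds from the first hypermixing hypothesis ([2], [3]), and they state that their results carry over to homogeneous fields. To apply such results one has to know which fields satisfy the hypotheses.

For Gaussian sequences the classical answer is spectral. Helson and Sarason [4] showed that past and future are asymptotically independent exactly when the density is the squared modulus of a polynomial times a factor whose logarithm has vanishing mean oscillation. For scalar sequences and arbitrary separated sets, Zhao [5, Theorem 20.3] recently gave a criterion in which the density has finitely many zeros and varies regularly at each of them.

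Less is known for fields. A continuous positive density is sufficient in the Gaussian case (Rosenblatt [6]), and continuity is necessary (Bradley [7]). The difficulty therefore lies in the zeros. By Rozanov's theorem [9], a Gaussian field with density $w$ has a trivial tail exactly when $\int |P|^2/w<\infty$ for some trigonometric polynomial $P\neq0$. This places a hypersurface of double zeros inside an algebraic set. It does not force $w$ to vanish on the rest of that set, and it gives no restriction when $1/w$ is integrable.

We determine the possible zero sets in every dimension: for mixing over arbitrary separated subsets of $\mathbb Z^d$, they are exactly the algebraic sets (Theorem 1). To our knowledge this is new for $d\ge2$. The same method gives complete criteria in the three classes listed in the abstract (Theorems 2–4).

The proof uses the fact that a plane wave at a zero frequency has zero variance per unit volume. On a given cube, a combination of such waves can reproduce any wave whose frequency lies in the algebraic closure of the zero set. By the classical pigeonhole construction of almost periods, it nearly does so on a set of cubes of positive density. If $w$ were positive at the reproduced frequency, a statistic of these cubes could be predicted almost exactly from distant observations.

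## 1. MIXING HYPOTHESES FOR A HOMOGENEOUS RANDOM FIELD

Let $\{\xi_t,\ t\in\mathbb Z^d\}$ be a centered field with values in $\mathbb C^m$, homogeneous in the wide sense. Distances in $\mathbb Z^d$ are taken in the maximum norm. A Gaussian field is understood to be either real or circularly symmetric.

Let $\alpha(n)$ be the supremum of $|\mathsf P(A\cap B)-\mathsf P(A)\mathsf P(B)|$ over events determined by the field on two sets at distance at least $n$. *Strong mixing* means that $\alpha(n)\to0$.

Let $p(n)$ be the infimum of those $p\ge1$ for which
$$\mathsf E\prod_j\varphi_j\le\prod_j(\mathsf E\varphi_j^p)^{1/p}\tag{1}$$
whenever finitely many bounded variables $\varphi_j\ge0$ are determined by finite sets at mutual distances at least $n$. The *first hypermixing hypothesis* means that $p(n)\to1$. Neither definition restricts the size or shape of the sets.

Both hypotheses pass to functions of $\xi_t$. Thus the necessary conditions below also apply to centered, square integrable values or gradients of a cost function.

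Put $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $e_\theta(t)=e^{2\pi i t\cdot\theta}$. For finitely supported $a,b:\mathbb Z^d\to\mathbb C^m$ write
$$\xi(a)=\sum_t\xi_t^*a(t),\qquad (a,b)=\mathsf E\,\xi(a)\overline{\xi(b)},\qquad \|a\|^2=(a,a),\qquad \hat a(\theta)=\sum_ta(t)\overline{e_\theta(t)}.$$
The $\ell^2$ norm is denoted by $\|a\|_2$. If the field has a spectral density $W$, so that $\mathsf E\xi_s\xi_t^*=\int e_\theta(s-t)W(\theta)\,d\theta$, then
$$(a,b)=\int_{\mathbb T^d}\hat b^*\,W\,\hat a\,d\theta .$$
For $m=1$ we write $w$ for $W$ and put $Z=\{w=0\}$.

Let $r(n)\in[0,1]$ be the least constant such that
$$|(a,b)|\le r(n)\|a\|\,\|b\|\quad\text{whenever}\quad\operatorname{dist}(\operatorname{supp}a,\operatorname{supp}b)\ge n.\tag{2}$$
The next proposition collects known facts that reduce both hypotheses to this coefficient.

**Proposition 1.**

1. *If $p(n)\to0+1$, or if the field is strictly homogeneous and $\alpha(n)\to0$, then $r(n)\to0$.*
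2. *If $r(n)\to0$, the field has a continuous spectral density.*
3. *For a Gaussian field the conditions $p(n)\to1$, $\alpha(n)\to0$ and $r(n)\to0$ are equivalent.*

*Proof.* Let $\rho(n)\ge r(n)$ be the maximal correlation between the $\sigma$-algebras of sets at distance at least $n$. Apply (1) to $1+\varepsilon f$ and $1+\varepsilon g$, where $f,g$ are bounded, real and centered. The terms of order $\varepsilon^2$ give $\mathsf Efg\le\frac{p-1}{2}(\mathsf Ef^2+\mathsf Eg^2)$. Hence $\rho(n)\le p(n)-1$. For strictly homogeneous fields, $\alpha(n)\to0$ implies $\rho(n)\to0$ by Bradley's theorem [8]. This proves the first assertion.

The second assertion is proved in [7] for scalar complex fields. Apply it to the fields $v^*\xi_t$, $v\in\mathbb C^m$, and polarize.

For a Gaussian field, $\alpha(n)\le\rho(n)=r(n)$ by the Kolmogorov–Rozanov theorem [10]. Suppose that $r=r(n)<1$ and that the supports of $a_1,\dots,a_N$ are at mutual distances at least $n$. By (2),
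$$\Big\|\sum a_j\Big\|^2\le\frac{1+r}{1-r}\Big\|\sum\pm a_j\Big\|^2$$
for every choice of signs. Averaging over the signs replaces the last squared norm by $\sum\|a_j\|^2$. By [11, Theorem 1], inequality (1) holds for jointly Gaussian vectors whenever their joint covariance matrix is at most $p$ times its block diagonal part. Hence $p(n)\le(1+r)/(1-r)$. $\square$

All our sufficient conditions come from one observation.

**Lemma 1.** *Let $Q$ be a matrix trigonometric polynomial whose frequencies satisfy $|t|<n$. If*
$$|y^*(W(\theta)-Q(\theta))x|\le\varepsilon\,(x^*W(\theta)x)^{1/2}(y^*W(\theta)y)^{1/2}$$
*for all $\theta,x,y$, then $r(n)\le\varepsilon$.*

*Proof.* For $a,b$ as in (2) we have $\int\hat b^*Q\hat a=0$. Apply the Cauchy–Schwarz inequality to $\int\hat b^*(W-Q)\hat a$. $\square$

## 2. SPECTRAL ZEROS OF A MIXING FIELD

In this section $W$ is continuous. Then $\|a\|\le C_0\|a\|_2$ for some constant $C_0$. By Fejér's theorem,
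$$|V|^{-1}\|e_\theta v\,1_V\|^2\to v^*W(\theta)v,\qquad\theta\in\mathbb T^d,\ v\in\mathbb C^m,\tag{3}$$
as the side of the cube $V$ tends to infinity.

The following lemma is the main step.

**Lemma 2.** *Let $b,g$ be finitely supported, and let the finite set $\Lambda$ contain all points at distance less than $n$ from $\operatorname{supp}b$. Suppose that*
$$|(g,b)|>r(n)\|g\|\,\|b\|.\tag{4}$$
*Then there is $\eta>0$ with the following property. If a finite sum $u=\sum_{k=1}^Ke_{\theta_k}v_k$ satisfies $|u-g|\le\eta$ on $\Lambda$, then*
$$\sum_{k=1}^K\big(v_k^*W(\theta_k)v_k\big)^{1/2}\ \ge\ \eta\Big(1+\frac{2\pi M}{\eta}\Big)^{-K/2},\qquad M=\sum_{k=1}^K|v_k|.\tag{5}$$
*In particular, $g|_\Lambda$ is not a linear combination of the functions $e_\theta v|_\Lambda$ with $W(\theta)v=0$.*

*Proof.* Write $r=r(n)$. For a finite nonempty set $S\subset L\mathbb Z^d$ and a finitely supported $f$, put $f_S=\sum_{s\in S}f(\cdot-s)$.

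*Step 1: inequality (4) survives repetition.* Let $f,h\in\{b,g\}$. Choose a matrix trigonometric polynomial $Q$ uniformly within $\varepsilon$ of $W$ in operator norm. For large $L$, translates of $f$ and $h$ by distinct points of $L\mathbb Z^d$ have disjoint supports and are orthogonal for the form defined by $Q$. Therefore
$$\big|\,|S|^{-1}(f_S,h_S)-(f,h)\big|\le2\varepsilon\|f\|_2\|h\|_2$$
for every $S$. By (4), we can fix $L$ and $\delta>0$ such that $\Lambda\cup\operatorname{supp}g\subset(-L/2,L/2)^d$ and
$$|(g_S,b_S)|-r\|g_S\|\,\|b_S\|\ \ge\ 4\delta|S|^{1/2}\|b_S\|>0\tag{6}$$
for all finite nonempty $S\subset L\mathbb Z^d$. Choose $\eta>0$ with
$$2\eta C_0|\Lambda|^{1/2}\le\delta,\qquad\eta\le\delta(2L)^{-d/2}.$$
These constants do not depend on $u$.

*Step 2: almost periods.* Let $u$ be as in the statement, and put $q=\lfloor2\pi M/\eta\rfloor+1$. Divide the unit circle into $q$ equal arcs. Classify the points $s\in L\{0,\dots,N-1\}^d$ by the arcs that contain $e_{\theta_1}(s),\dots,e_{\theta_K}(s)$. Some class has at least $N^dq^{-K}$ points. Subtracting one member of this class from all its members gives a set $S\subset L\{1-N,\dots,N-1\}^d$ with
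$$|S|\ge N^dq^{-K},\qquad|e_{\theta_k}(s)-1|\le2\pi/q\quad(s\in S,\ k\le K).$$
Consequently $|u(t+s)-u(t)|\le\eta$ for $s\in S$ and all $t$. Also $g_S(t+s)=g(t)$ for $t\in\Lambda$ and $s\in S$. Thus
$$|u-g_S|\le2\eta\quad\text{on }S+\Lambda.\tag{7}$$

*Step 3: a statistic of distant observations.* Let $V=[-NL,NL)^d\cap\mathbb Z^d$, which contains $S+\Lambda$, and put
$$a=(g_S-u1_V)\,1_{\mathbb Z^d\setminus(S+\Lambda)}.$$
The supports of $a$ and $b_S$ are at distance at least $n$. By (2) and $r\le1$,
$$|(g_S,b_S)|\le r\|g_S\|\,\|b_S\|+2\|g_S-a\|\,\|b_S\|.$$
Comparison with (6) gives $\|g_S-a\|\ge2\delta|S|^{1/2}$. On the other hand,
$$g_S-a=u1_V+(g_S-u)1_{S+\Lambda}.$$
By (7), the last term has norm at most $2\eta C_0(|S||\Lambda|)^{1/2}\le\delta|S|^{1/2}$. Hence
$$\sum_k\|e_{\theta_k}v_k1_V\|\ \ge\ \|u1_V\|\ \ge\ \delta N^{d/2}q^{-K/2}.$$
Divide by $|V|^{1/2}=(2NL)^{d/2}$ and let $N\to\infty$. Relation (3) gives (5). $\square$

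**Lemma 3.** *Suppose that $r(n)<1$ and $v_0^*W(\theta_0)v_0>0$. Then there are a cube $\Lambda$ and $\eta>0$ such that (5) holds for every $u=\sum_{k\le K} e_{\theta_k}v_k$ with $|u-e_{\theta_0}v_0|\le\eta$ on $\Lambda$.*

*Proof.* Take the lattice cubes $B=[-R,R]^d$ and $\Lambda=[-R-n,R+n]^d$, and put $b=e_{\theta_0}v_01_B$, $g=e_{\theta_0}v_01_\Lambda$. By (3), $\|b\|^2$ has exact order $R^d$, whereas $\|g-b\|^2=O(R^{d-1})$. Therefore $|(g,b)|/(\|g\|\|b\|)\to1$, and (4) holds for large $R$. Apply Lemma 2. $\square$

We call a subset of $\mathbb T^d$ *algebraic* if it is the zero set of a trigonometric polynomial. The trigonometric polynomials form the ring $\mathcal P=\mathbb C[z_1^{\pm1},\dots,z_d^{\pm1}]$, where $z_j=e^{2\pi i\theta_j}$. This ring is Noetherian and has unique factorization.

**Theorem 1.** *Suppose that $W$ is continuous and $r(n)<1$ for some $n$. Both assumptions hold under the first hypermixing hypothesis, and also for a strictly homogeneous strongly mixing field. Then there is a matrix $P$ of trigonometric polynomials, with $m$ rows and finitely many columns, such that*
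$$\operatorname{Ran}W(\theta)=\operatorname{Ran}P(\theta)\qquad\text{for every }\theta\in\mathbb T^d.\tag{8}$$
*In particular, for $m=1$ the zero set of the spectral density is algebraic.*

*Conversely, for every such $P$ there is a finitely dependent complex Gaussian field whose density satisfies (8). Every algebraic set $Z=-Z$ is the zero set of the density of a finitely dependent real Gaussian field.*

*Proof.* Let $\mathcal M$ consist of all $f\in\mathcal P^m$ such that $f(\theta)\in\operatorname{Ran}W(\theta)$ for every $\theta$. This is a submodule of $\mathcal P^m$, so it is finitely generated. Take its generators as the columns of $P$. Then $\operatorname{Ran}P(\theta)\subset\operatorname{Ran}W(\theta)$ everywhere.

Suppose that the inclusion is strict at $\theta_0$. Choose a nonzero vector $v_0\in\operatorname{Ran}W(\theta_0)$ orthogonal to $\operatorname{Ran}P(\theta_0)$. Then $v_0^*W(\theta_0)v_0>0$. Take $\Lambda$ from Lemma 3, and let $E\subset\ell^2(\Lambda;\mathbb C^m)$ be the span of the functions $e_\theta v|_\Lambda$ with $W(\theta)v=0$.

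If $f\perp E$, then $v^*\hat f(\theta)=0$ whenever $W(\theta)v=0$. Thus $\hat f\in\mathcal M$, and hence $v_0^*\hat f(\theta_0)=0$. This says that $f\perp e_{\theta_0}v_0|_\Lambda$. The space is finite dimensional, so $e_{\theta_0}v_0|_\Lambda\in E$. For the corresponding sum $u$ the left side of (5) is zero, contrary to Lemma 3. This proves (8). For $m=1$, the set $Z$ is the zero set of $PP^*$.

For the converse, the finite moving average of complex Gaussian white noise with transfer matrix $P$ has density $PP^*$. If $Z=-Z$ is the zero set of a scalar polynomial $P$, take the real Gaussian field with density $|P(\theta)|^2+|P(-\theta)|^2$. $\square$

Thus a convergent sequence with its limit, a Cantor set, or an embedded closed arc is never the zero set for a mixing field. If the zero set of a continuous density is not algebraic, then $r(n)=1$ for every $n$.

**Example 1.** For $d=4$ let
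$$w(\theta)=\big(3\cos2\pi\theta_2-e^{\cos2\pi\theta_1}\big)^2+\sin^2\pi\theta_3+\sin^2\pi\theta_4 .$$
This density is even and analytic, so the covariances decay exponentially. It is comparable to the squared distance from a smooth curve. Hence $1/w$ is integrable, and the Gaussian field has a trivial tail by [9].

Suppose that a nonzero polynomial $P(\theta_1,\theta_2)$ vanishes on this curve. The product of the four functions $P(\pm\theta_1,\pm\theta_2)$ is then a nonzero polynomial in the two cosines that vanishes on an arc of the graph $y=e^x/3$. This is impossible. So every trigonometric polynomial vanishing on $Z$ vanishes on the whole subtorus $\theta_3=\theta_4=0$. The set $Z$ is not algebraic, and $r(n)=1$ for all $n$.

## 3. MIXING CRITERIA FOR THREE CLASSES OF SPECTRAL DENSITIES

By Proposition 1, for Gaussian fields each theorem of this section characterizes both the first hypermixing hypothesis and strong mixing. For other strictly homogeneous fields the conditions are necessary.

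**Theorem 2.** *Let $W$ be continuous and of constant rank $k$. The following are equivalent:*

1. *$r(n)<1$ for some $n$;*
2. *$r(n)\to0$;*
3. *relation (8) holds for some matrix $P$ of trigonometric polynomials.*

*Under these conditions the complex vector bundle $\operatorname{Ran}W$ over $\mathbb T^d$ is stably trivial. In particular, all its Chern classes of positive degree vanish.*

*Proof.* Condition 2 implies condition 1, which implies condition 3 by Theorem 1.

Assume condition 3. Since the rank is constant, the pseudoinverse $P^+$ is continuous, and the nonzero eigenvalues of $W$ are bounded away from zero. Hence $G=P^+W(P^+)^*$ is continuous, $W=PGP^*$, and $PP^*\le CW$. Let $G'$ be a matrix trigonometric polynomial uniformly within $\varepsilon$ of $G$. Then
$$|y^*(W-PG'P^*)x|\le\varepsilon|P^*x|\,|P^*y|\le C\varepsilon\,(x^*Wx)^{1/2}(y^*Wy)^{1/2}.$$
Lemma 1 gives condition 2.

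The passage from (8) to stable triviality is known from the theory of compactly supported Wannier functions (Read [12]). We include the argument. Let $\mathcal R$ be the localization of $\mathbb C[z_1,\dots,z_d]$ at the polynomials without zeros on the torus. For $A=PP^*$ write $\det(\lambda I-A)=\lambda^{m-k}\chi(\lambda)$. The coefficients of $\chi$ lie in $\mathcal P$, and $\chi(0)$ has no zeros on the torus. The orthogonal projector onto $\operatorname{Ran}W$ is $\Pi=I-\chi(A)/\chi(0)$, so its entries lie in $\mathcal R$.

By Hilbert's syzygy theorem, the projective module $\Pi\mathcal R^m$ has a finite resolution by free modules of finite rank. It is therefore stably free. Evaluating an isomorphism $\Pi\mathcal R^m\oplus\mathcal R^j\cong\mathcal R^{k+j}$ at the points of the torus gives stable triviality. $\square$

For example, let $W(\theta)$ be the projector onto a line in $\mathbb C^2$, given by a smooth map $\mathbb T^2\to\mathbb{CP}^1$ of nonzero degree. Then $r(n)=1$ for all $n$. This remains true after any continuous deformation through densities of rank one.

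We next consider isolated zeros. A finite set is always algebraic, so here the quantitative bound (5) is needed. We use two known results.

The first is the Łojasiewicz inequality [14]: near an isolated zero $\theta_*$, a real analytic function $Q\ge0$ satisfies $Q(\theta)\ge c|\theta-\theta_*|^N$ for some $c,N>0$.

The second is the real Nullstellensatz for formal power series [13, Chapter IV]. Let $f,g\in\mathbb R[[x_1,\dots,x_d]]$. Suppose that $g(\gamma)=0$ for every formal arc $\gamma\in(s\mathbb R[[s]])^d$ with $f(\gamma)=0$. Then $g^{2N}+\sum_{j\le l} g_j^2=hf$ for some $N\ge1$ and formal series $h,g_1,\dots,g_l$.

**Theorem 3.** *Let $m=1$, let $w\in C^\infty(\mathbb T^d)$, and let $Z$ be finite and nonempty. The following are equivalent:*

1. *$r(n)<1$ for some $n$;*
2. *$r(n)=O(n^{-k})$ for every $k$;*
3. *$w(\theta)\ge c\operatorname{dist}(\theta,Z)^N$ on $\mathbb T^d$ for some $c>0$ and $N\in\mathbb N$.*

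*Proof.* Condition 2 implies condition 1.

Assume condition 3. Let $w_n$ be the partial Fourier sum of $w$ over $|t|<n$. Then $\|w-w_n\|_{C^N}=O(n^{-k})$ for every $k$. By Hermite interpolation in a fixed finite dimensional subspace of $\mathcal P$, there is a polynomial $h_n$ whose derivatives of order less than $N$ agree on $Z$ with those of $w-w_n$, and which satisfies $\|h_n\|_{C^N}=O(n^{-k})$. Taylor's formula gives
$$|w-w_n-h_n|\le C_kn^{-k}\operatorname{dist}(\cdot,Z)^N\le C_k'n^{-k}w.$$
For large $n$, Lemma 1 yields condition 2.

Now assume condition 1, and suppose that the inequality in condition 3 fails, for all $c$ and $N$, in every neighborhood of some $\theta_*\in Z$. Let $f$ be the Taylor series of $w(\theta_*+x)$.

There is a nonzero formal arc $\gamma$ with $f(\gamma)=0$. Otherwise the Nullstellensatz, applied to $g=\sum x_i^2$, gives $g^{2N}+\sum g_j^2=hf$. Truncating all series at degree $4N$, we get
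$$|x|^{4N}\le Cw(\theta_*+x)+O(|x|^{4N+1}),$$
contrary to the choice of $\theta_*$.

Call a function of $s$ *flat* if it is $O(|s|^k)$ as $s\to0$ for every $k$. By Borel's lemma, the formal arc is the Taylor series of a smooth curve. After translation we obtain a curve, again denoted by $\gamma$, such that $\gamma(0)=\theta_*$, the function $w(\gamma(s))$ is flat, and $|\gamma(s)-\theta_*|\ge c|s|^j$ for some $j$ and all small $s$.

Let $J$ be the ideal of all $P\in\mathcal P$ for which $P(\gamma(s))$ is flat. Let $Q$ be the sum of the squared moduli of finitely many generators of $J$. Then $Q(\gamma(s))$ is flat. By the Łojasiewicz inequality, $\theta_*$ is not an isolated zero of $Q$. Since $Z$ is finite, there is a point $\theta_0\notin Z$ at which all elements of $J$ vanish. Take $\Lambda$ and $\eta$ from Lemma 3 for this point and $v_0=1$.

If $a\in\ell^2(\Lambda)$ is orthogonal to all the functions $\partial_s^le_{\gamma(s)}|_{s=0}$, $l\ge0$, then $\hat a\in J$, so $\hat a(\theta_0)=0$. Hence on $\Lambda$ the function $e_{\theta_0}$ is a linear combination of these derivatives with $l<K$, for some $K$. Replace the derivatives by forward difference quotients with step $s>0$. This gives sums
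$$u_s=\sum_{k=0}^{K-1}c_k(s)\,e_{\gamma(ks)},\qquad\sum_k|c_k(s)|\le Cs^{-K},$$
which converge to $e_{\theta_0}$ on $\Lambda$ as $s\to0$. For small $s$, inequality (5) gives
$$\sum_k|c_k(s)|\,w(\gamma(ks))^{1/2}\ge c\,s^{K^2/2}.$$
The left side is flat, which is a contradiction. $\square$

**Example 2.** For $d=2$ let
$$w(\theta)=(2\sin2\pi\theta_2-\sin2\pi\theta_1)^2+\exp\Big(-\frac1{\sin^2\pi\theta_1+\sin^2\pi\theta_2}\Big),\qquad w(0)=0.$$
This density is smooth and even, has a single zero, and satisfies Rozanov's condition. It is flat along a curve through that zero, so $r(n)=1$ for all $n$.

Finally we treat hypersurfaces of zeros. Say that a continuous density $w$ has *regular double zeros* if near each zero $w=\Phi^2h$, where $\Phi$ is a real $C^1$ function with $\nabla\Phi\ne0$ and $h$ is continuous and positive. This includes every moving average of white noise whose transfer function is real, of class $C^1$, and has $0$ as a regular value.

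**Theorem 4.** *Let $m=1$ and let $w$ have regular double zeros. Then $r(n)\to0$ if and only if $w=|P|^2w_0$, where $P$ is a trigonometric polynomial and $w_0$ is continuous and positive.*

*Proof.* For sufficiency, approximate $w_0$ uniformly by trigonometric polynomials and apply Lemma 1.

Suppose that $r(n)\to0$. We may assume that $Z\neq\emptyset$. Then $Z$ is a $C^1$ hypersurface, and it is algebraic by Theorem 1. Let $I\subset\mathcal P$ be the nonzero ideal of polynomials vanishing on $Z$.

*Step 1: the ideal is principal.* Elements of $\mathcal P$ without a common factor define a complex variety of dimension at most $d-2$. Its intersection with the torus has real dimension at most $d-2$, and so contains no relatively open part of $Z$.

Let $P$ be the greatest common divisor of generators $P_1,\dots,P_l$ of $I$. Applying the preceding fact to the quotients $P_i/P$, we see that $P$ vanishes on a dense subset of $Z$. Hence $I=P\mathcal P$ and $Z=\{P=0\}$. The ideal $I$ is radical, so $P$ is square free and has no factor in common with all of its first derivatives. Therefore
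$$\nabla P\ne0\quad\text{on a dense subset of }Z.\tag{9}$$

*Step 2: $P$ has no zero of order three or more.* Suppose that it has one. Multiplying the field by a character shifts $w$ and preserves $r(n)$, so we may place this zero at $0$. Then $w(\theta)=(2\pi\nu\cdot\theta)^2+o(|\theta|^2)$ for some $\nu\ne0$.

Let $\Lambda$ be finite. If $a\in\ell^2(\Lambda)$ is orthogonal to all $e_\theta$, $\theta\in Z$, then $\hat a\in I$. Thus $\hat a$ vanishes to third order at $0$, and $a$ is orthogonal to all polynomials in $t$ of degree at most two. Hence on $\Lambda$ every such polynomial is a linear combination of the functions $e_\theta$, $\theta\in Z$.

Fix real functions $\phi,\psi\in C_c^\infty(\mathbb R^d)$ with
$$\phi(x)=(\nu\cdot x)^2\ \text{ on }[-2,2]^d,\qquad\operatorname{supp}\psi\subset[-1,1]^d,\qquad\int\psi=1.$$
For $R\ge n$ put $g(t)=\phi(t/R)$, $b(t)=\psi(t/R)$ and $\Lambda=[-2R,2R]^d\cap\mathbb Z^d$. The last assertion of Lemma 2 shows that $|(g,b)|\le r(n)\|g\|\|b\|$.

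By Poisson summation, $R^{-d}\hat g(y/R)$ converges to the Fourier transform of $\phi$. It is bounded by $C_k(1+|y|)^{-k}$ on $[-R/2,R/2]^d$ for every $k$. The same holds for $b$ and $\psi$. Since $w(\theta)\le C|\theta|^2$, dominated convergence gives, as $R\to\infty$,
$$R^{2-d}(g,b)\to\int\partial_\nu\phi\,\partial_\nu\psi=-2(\nu\cdot\nu)^2,$$
$$R^{2-d}\|g\|^2\to\int(\partial_\nu\phi)^2,\qquad R^{2-d}\|b\|^2\to\int(\partial_\nu\psi)^2.$$
So $r(n)$ is bounded below by a positive constant independent of $n$, which is a contradiction.

*Step 3: $P$ has no zero of order two.* The conjugate $\bar P$ also generates $I$, so $\bar P=cz^kP$ with $|c|=1$ and $k\in\mathbb Z^d$. Locally, $\tilde P=(cz^k)^{1/2}P$ is therefore a real valued analytic function.

Suppose that $\tilde P$ has a zero of order two at $\theta_*$. Choose a direction $v$ transversal to $Z$ at $\theta_*$ with $\partial_v^2\tilde P(\theta_*)\ne0$. Fix a small $\varepsilon>0$, and let $\theta\in Z$ be close to $\theta_*$. By Rouché's theorem, $s\mapsto\tilde P(\theta+sv)$ has exactly two complex zeros in $|s|<\varepsilon$, counted with multiplicity.

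One of these zeros is $0$, so the other is real. By transversality, the real segment $\{\theta+sv:|s|<\varepsilon\}$ meets $Z$ only once. The second zero is thus also $0$, and $\partial_v\tilde P(\theta)=0$. The derivatives tangent to $Z$ vanish as well. Hence $\nabla P=0$ on a relatively open part of $Z$, contrary to (9).

*Step 4: factorization.* We have shown that $\nabla P\ne0$ on all of $Z$. Near a point of $Z$, take $C^1$ coordinates $(y',y_d)$ with $y_d=\Phi$. Then
$$\tilde P(y)=y_d\int_0^1(\partial_{y_d}\tilde P)(y',sy_d)\,ds,$$
and the integral is continuous and nonzero near $y_d=0$. So $w/|P|^2$ extends to a continuous positive function on $\mathbb T^d$. $\square$

## 4. STOCHASTIC OPTIMIZATION PROBLEM WITH GAUSSIAN OBSERVATIONS

Examples 1 and 2 show that the mixing hypotheses can fail even when the covariances decay very fast. For Gaussian observations, however, an exponential bound of the type in [1, Theorem 3] holds without them. This is a direct use of the Gaussian Hölder inequality; related decoupling bounds appear in [15].

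Let $\xi$ be a real scalar Gaussian field with unit variance and density $w\le p$. Let $V\subset\mathbb Z^d$ be finite, and let $X$ be an interval with an interior point $x_0$. Consider the problem
$$F_V(x)=\frac1{|V|}\sum_{t\in V}h(t,x,\xi_t)\to\min,\qquad x\in X,$$
where the summands are integrable and convex in $x$.

**Proposition 2.** *Suppose that the one-sided derivatives of the summands at $x_0$ are bounded in absolute value by $L$, and that $\mathsf EF_V(x)\ge\mathsf EF_V(x_0)+c|x-x_0|$ on $X$ with $c>0$. Then*
$$\mathsf P\{\operatorname{argmin}F_V\ne\{x_0\}\}\le2\exp\Big(-\frac{c^2|V|}{2pL^2}\Big).$$

*Proof.* Fix one of the two directions at $x_0$, and let $D_t$ be the derivative of the summand with index $t$ in this direction. By monotone convergence, $\sum_t\mathsf ED_t\ge c|V|$. The covariance matrix of $\{\xi_t,\ t\in V\}$ is at most $pI$. By [11, Theorem 1] and Hoeffding's lemma,
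$$\mathsf E\exp\Big(-\lambda\sum_t(D_t-\mathsf ED_t)\Big)\le\exp(p\lambda^2L^2|V|/2).$$
Taking $\lambda=c/(pL^2)$ gives $\mathsf P\{\sum_t D_t\le0\}\le\exp(-c^2|V|/(2pL^2))$. If both directional derivatives of the convex function $F_V$ at $x_0$ are positive, then $x_0$ is its only minimum point. $\square$

## 5. FIELDS WITH A CONTINUOUS PARAMETER

Let $\{\xi(t),\ t\in\mathbb R^d\}$ be a centered scalar field, homogeneous in the wide sense, with a continuous integrable covariance function. Its spectral density $w$ is bounded and continuous. For bounded measurable $a$ with compact support put $\xi(a)=\int\overline{\xi(t)}a(t)\,dt$, and define $r(n)$ by (2).

**Theorem 5.** *If $r(n)<1$ for some $n$, then $Z=\{w=0\}$ is the common zero set of a family of Fourier transforms of compactly supported complex measures. In particular, $Z$ is the set of real zeros of an entire function.*

*Proof.* The proofs of Lemmas 2 and 3 apply with compact cubes $\Lambda$, with $|\Lambda|$ and $|V|$ read as volumes, and with the same sets $S\subset L\mathbb Z^d$. In Step 1 of Lemma 2, take for $Q$ the Fourier transform of the covariance function restricted to a large cube.

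Let $\theta_0\notin Z$. By Lemma 3, for some cube $\Lambda$ the function $e_{\theta_0}$ lies outside the closed span of $\{e_\theta,\ \theta\in Z\}$ in $C(\Lambda)$. The Hahn–Banach theorem gives a measure on $\Lambda$ whose Fourier transform vanishes on $Z$ and not at $\theta_0$. This proves the first assertion.

By the Lindelöf property, countably many of these transforms $\Psi_j$ already have $Z$ as their common zero set. If $\varepsilon_j>0$ decrease fast enough, then $\sum_j\varepsilon_j\Psi_j(\zeta)\overline{\Psi_j(\bar\zeta)}$ is entire, and its set of real zeros is $Z$. $\square$

## FINAL CONCLUSIONS

When imposed on arbitrary separated subsets of $\mathbb Z^d$, the first hypermixing hypothesis and strong mixing carry an algebraic restriction. A square integrable, strictly homogeneous field satisfying either of them has the same spectral zeros, and the same spectral range, as a finite moving average. Exponential decay of covariances therefore does not verify these hypotheses, even for Gaussian fields with a trivial tail. For the convex problems of Section 4, boundedness of the Gaussian spectral density can be used instead.

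Theorems 2–4 decide when a Gaussian field is mixing in three classes of densities. For a general density with an algebraic zero set, including a general analytic one, we have not found a necessary and sufficient condition.
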